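# A Short Proof of the Equilibrium Theorem for Opinion Dynamics with Multiple Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Friedkin–Johnsen model, public opinions balance private beliefs against pressure from neighbors. Jalan and Papachristou let an arbitrary set of agents misreport their beliefs, and their main theorem identifies the Nash equilibria with the solutions of a linear system. We prove this theorem in full generality by a single orthogonal projection. An agent's cost is a squared distance to unanimous agreement with her, and her report moves the outcome along a line. Adding the maximum principle shows that a pure equilibrium always exists and is unique. Finally, we show that the upper bound on the Price of Misreporting stated in the same paper is false. For $n$ agents with a common susceptibility and any strategic set, we prove a replacement that is linear in $n$ when the normalized Laplacian spectral radius is bounded. The exponent of $n$ cannot be lowered.

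## 1 Introduction

Users of a social network influence one another, and a user who understands this may gain by feigning a belief. Jalan and Papachristou [7] model the case in which many users do so at once, each for her own ends. The central result of their paper, on which its experiments rest, is a linear system for the Nash equilibria [7, Theorem 2.2]. They derive it by matrix calculus, which leaves the meaning of the coefficients and the solvability of the system unexplained. This prompts our research question.

> ***(RQ)** Can the equilibrium equations be read directly from the agents' costs?*

The model has $n$ agents on an undirected graph with weights $w_{ij}\ge 0$. Agent $i$ has an intrinsic opinion $s_i\in\mathbb R$ and a susceptibility parameter $\alpha_i\in(0,1)$. When the public opinions are $x\in\mathbb R^n$, she pays

$$c_i(x)=(1-\alpha_i)\sum_j w_{ij}(x_i-x_j)^2+\alpha_i(x_i-s_i)^2. \tag{1}$$

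Let $L$ be the graph Laplacian and $A=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$. The Friedkin–Johnsen (FJ) outcome is

$$z=Bs,\qquad B=((I-A)L+A)^{-1}A .$$

If the agents report $s'$ in place of $s$, the outcome becomes $z'=Bs'$. Costs are still measured against the true opinions.

We make three contributions.

**A Projection Proof of the Equilibrium Theorem.** We reprove [7, Theorem 2.2] for all weights, susceptibilities and strategic sets (Theorem 2.2). The proof has two displayed lines. It needs no gradient, no Hessian and no property of the matrix $B$.

**Existence and Uniqueness.** Written in coordinates, the projection condition is again an FJ equation, now on a directed graph. It follows that there is exactly one pure equilibrium (Corollary 2.3). Mixed strategies with finite expected costs add no further equilibria (Corollary 2.4).

**Correcting the Price of Misreporting.** The other theorem of Jalan and Papachristou [7, Theorem 3.1] cannot be reproved, because it is false as stated. Section 3 gives counterexamples, and a valid bound for a common susceptibility. The proof of Theorem 2.2 is independent of these additions.

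### 1.1 Preliminaries and Notations

We write $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\lambda_n$ for the largest eigenvalue of $L$. The Laplacian of the edges at $i$ is

$$L_i=\sum_j w_{ij}(e_i-e_j)(e_i-e_j)^T .$$

Put $\tilde\alpha_i=\alpha_i/(1-\alpha_i)$ and $a_{ij}=w_{ij}/\tilde\alpha_i$. The total cost is $C(x)=\sum_i c_i(x)$. When $C(z)>0$, the *Price of Misreporting* is $\mathsf{PoM}=C(z')/C(z)$, where $z'$ is the outcome of the equilibrium reports.

We use the familiar rule for the nearest point on a line. For a symmetric positive semidefinite matrix $Q$ and vectors $r,b$,

$$t=0\ \text{ minimizes }\ (r+tb)^TQ(r+tb)\ \text{ over }\mathbb R\quad\Longleftrightarrow\quad b^TQr=0. \tag{2}$$

Indeed, the change from $t=0$ is $2t\,b^TQr+t^2\,b^TQb$, which is nonnegative for all $t$ exactly when its linear term vanishes.

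### 1.2 Related Work

**Opinion Dynamics.** The base model is due to Friedkin and Johnsen [4]. Bindel, Kleinberg and Oren [1] analyze it as a game, and they use the invariance of the cost under a common shift of all opinions. They also give directed trees with a polynomial Price of Anarchy [1, Example 3.1]. Our lower bound adapts that example. The new step is to make misreporting on an undirected tree produce the required asymmetry. The maximum principle and the series law for conductances, which we use after the main proof, are classical [2]. Ghaderi and Srikant [6] apply the electrical viewpoint to opinions.

**Strategic Manipulation of Opinions.** The only earlier proof of Theorem 2.2 that we know is in [7, Appendix A]. It expands the cost edge by edge in the report vector, computes the gradient and Hessian, checks that the Hessian is semidefinite, and extracts one coordinate of the gradient. That proof and ours both express first-order optimality for a convex quadratic. Our saving comes from choosing a separate origin and metric for each agent, after which the cost has no linear or constant term to track. The conclusion of [7] mentions a unique equilibrium, but the theorem there is conditional on existence, and neither existence nor uniqueness is proved.

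**Related Games.** Gentil and Bhaya [5] study external controllers of an FJ network. Their costs are defined as squared Euclidean distances to goals plus control penalties, and they too obtain least-squares equations. Their uniqueness proof uses a potential, which is available because all players share one metric. Ebrahimi and Franceschetti [3] show that costly misreporting in a multiplex DeGroot model reweights the agents' centralities. Corollary 2.3 is a reweighting result in the same spirit for a different game.

## 2 Strategic Opinion Formation

Fix a set $S\subseteq[n]$ of strategic agents. Play proceeds in two steps.

1. *Reports.* Every $i\in S$ picks $s_i'\in\mathbb R$, and every other agent reports truthfully.
2. *Outcome.* The network settles at $z'=Bs'$, and agent $i$ pays $c_i(z')$.

**Definition 2.1.** Such a vector $s'$ is a *(pure) Nash equilibrium* if no $i\in S$ can lower her cost by changing $s_i'$ alone.

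The main theorem is as follows. All proofs are in Appendix A.

**Theorem 2.2 (Nash Equilibrium; [7, Theorem 2.2]).** *Set*

$$\mathbb T_i=(1-\alpha_i)B^TL_iB+\alpha_iB^Te_ie_i^TB,\qquad y_i=\alpha_iB_{ii}s_i .$$

*A vector $s'\in\mathbb R^n$ is a Nash equilibrium if and only if*

$$e_i^T\mathbb T_is'=y_i\quad(i\in S),\qquad\qquad s_j'=s_j\quad(j\notin S).$$

The idea is that agent $i$ would most like the outcome $s_i\mathbf 1$, in which everyone agrees with her. Her cost is the squared distance to this point in a possibly degenerate inner product of her own. In that inner product, $\mathbb T_i$ is the Gram matrix of the columns of $B$, and $y_i$ is the product of column $i$ with $s_i\mathbf 1$. Her equation says that the error $z'-s_i\mathbf 1$ is orthogonal to the one direction she controls.

The same orthogonality shows that the system can always be solved.

**Corollary 2.3 (Existence and Uniqueness).** *Define directed weights*

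$$v_{ij}=\begin{cases}a_{ij}\,(1-B_{ji}/B_{ii}),& i\in S,\\ a_{ij},& i\notin S.\end{cases}$$

*They are well defined and satisfy $0\le v_{ij}\le a_{ij}$. There is exactly one pure Nash equilibrium, and its outcome is the unique solution of*

$$z_i'+\sum_j v_{ij}(z_i'-z_j')=s_i\qquad(i\in[n]). \tag{3}$$

*Every $z_i'$ lies between $\min_j s_j$ and $\max_j s_j$.*

Thus a strategic agent acts like an honest one who discounts each neighbor by the extent to which that neighbor follows her. We also recover [7, Corollary 2.4], with the integrability convention made explicit.

**Corollary 2.4 (No Mixing).** *Suppose the strategic agents may randomize independently. In any Nash equilibrium in which their expected costs are finite, every report is almost surely constant.*

## 3 Price of Misreporting

In this section all agents have the same susceptibility $\alpha$. Put $\tilde\alpha=\alpha/(1-\alpha)$ and $\rho=\lambda_n/\tilde\alpha$. For $S=[n]$, Theorem 3.1 of [7] asserts that

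$$\mathsf{PoM}\le\frac{(\lambda_n+4\tilde\alpha)(\lambda_n+\tilde\alpha)^2}{\tilde\alpha^5}=\frac{(\rho+4)(\rho+1)^2}{\tilde\alpha^2}. \tag{4}$$

**A Counterexample with Two Agents.** Take $\alpha=9/10$, a single edge of weight $9$, and $s=(1,-1)^T$. Then

$$\tilde\alpha=9,\qquad \rho=2,\qquad B=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad v_{12}=v_{21}=\frac12 .$$

Hence $z=s/3$ and, by (3), $z'=s/2$. Since $C(ts)=2\alpha\,(4t^2+(1-t)^2)$, we get $\mathsf{PoM}=45/32$. The right side of (4) is $2/3$. The argument in [7] relies on the identity $z'=\tilde\alpha^{-1}\operatorname{diag}(B)s$, which fails here, since it would give $z'=2s/27$.

In fact, no function of $\lambda_n$ and $\alpha$ alone bounds the Price of Misreporting on all graphs.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is a constant $\rho_\varepsilon$ with the following property. For every common susceptibility $\alpha\in(0,1)$, there are arbitrarily large weighted trees with $\rho\le\rho_\varepsilon$, and opinions $s\in\{0,1\}^n$, for which $S=[n]$ gives*

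$$\mathsf{PoM}\ge n^{1-\varepsilon}/676 .$$

A factor of $n$ is enough. The next bound also covers arbitrary strategic sets, a case left open in [7].

**Theorem 3.2.** *Suppose the susceptibility is common and $C(z)>0$. For every $S\subseteq[n]$,*

$$\mathsf{PoM}\le 2+n\rho(1+2\rho).$$

*If $\rho\le1$, the same bound holds with $4$ in place of $n$. In particular, (4) is valid for every $S$ when $\lambda_n\le\tilde\alpha\le1$.*

## 4 Discussion and Conclusion

A best response in the misreporting game is an orthogonal projection, and the equilibrium theorem lists one orthogonality condition for each strategic agent. These conditions form an FJ system with nonnegative directed weights. Nonnegativity gives existence and uniqueness. Directedness lets one agent pull a large population toward her opinion, so a platform cannot in general bound the harm from misreporting by the spectral radius and susceptibility alone. We have not determined the best dependence on $\rho$ in Theorem 3.2.

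## A Proofs

**Proof of Theorem 2.2.** Fix $i\in S$ and let $Q=(1-\alpha_i)L_i+\alpha_ie_ie_i^T\succeq0$, so that $\mathbb T_i=B^TQB$. Because $L_i\mathbf 1=0$,

$$c_i(x)=(x-s_i\mathbf 1)^TQ\,(x-s_i\mathbf 1)\qquad\text{and}\qquad Q\mathbf 1=\alpha_ie_i .$$

Changing her report by $t$ moves the outcome by $t\,Be_i$. By (2), her report is therefore a best response if and only if

$$0=(Be_i)^TQ\,(Bs'-s_i\mathbf 1)=e_i^T\mathbb T_is'-\alpha_iB_{ii}s_i. \tag{5}$$

Agents outside $S$ are truthful by definition. ∎

**Proof of Corollary 2.3.** We first recall the maximum principle. For any weights $\omega_{ij}\ge0$, consider the system

$$x_i+\sum_j\omega_{ij}(x_i-x_j)=f_i\qquad(i\in[n]). \tag{6}$$

If $x_p$ is a largest coordinate of a solution, row $p$ gives $x_p\le f_p$. If it is a smallest coordinate, row $p$ gives $x_p\ge f_p$. Hence

$$\min_j f_j\le x_i\le\max_j f_j\qquad(i\in[n]). \tag{7}$$

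In particular $f=0$ forces $x=0$, so (6) has exactly one solution for every $f$.

For $\omega=a$ this solution is $Bf$. Taking $f=e_i$ shows that $Be_i$ is nonnegative and nonzero. Its largest coordinate is thus positive, and can occur only where $f$ is positive, namely at $i$. So $B_{ii}>0$ and $0\le B_{ji}\le B_{ii}$, which gives $0\le v_{ij}\le a_{ij}$.

In coordinates, the orthogonality condition in (5) reads

$$(1-\alpha_i)\sum_jw_{ij}(B_{ii}-B_{ji})(z_i'-z_j')+\alpha_iB_{ii}(z_i'-s_i)=0 .$$

Dividing by $\alpha_iB_{ii}$ gives row $i$ of (3) for $i\in S$. For $i\notin S$, row $i$ of (3) says exactly that $s_i'=s_i$. Therefore $s'$ is an equilibrium if and only if $Bs'$ solves (3). Now (3) is an instance of (6) and $B$ is invertible, so there is exactly one such $s'$. The last claim is (7). ∎

**Proof of Corollary 2.4.** As a function of her own report $t$, the cost of $i\in S$ is a nonnegative quadratic with leading coefficient $q=e_i^T\mathbb T_ie_i\ge\alpha_iB_{ii}^2>0$. Write it as $q(t-\beta)^2+\gamma$, where $\beta$ and $\gamma\ge0$ depend only on the other reports.

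By independence, her expected cost is finite for at least one fixed $t$. So $\mathbb E\beta^2$ and $\mathbb E\gamma$ are finite, and the expected cost of any $t$ is $q(t-\mathbb E\beta)^2$ plus a finite constant. Her only optimal distribution is the point mass at $\mathbb E\beta$. ∎

In the remaining two proofs the susceptibility is common. The weights $a_{ij}$ are then symmetric, their Laplacian $\mathcal L=L/\tilde\alpha$ has largest eigenvalue $\rho$, and

$$C(x)/\alpha=2x^T\mathcal Lx+\|x-s\|^2,\qquad \mathcal Lz=s-z. \tag{8}$$

**Proof of Theorem 3.1.**

*Step 1: a series law.* We claim that on a tree with $S=[n]$, every edge $\{i,j\}$ satisfies

$$\frac1{v_{ij}}=\frac1{a_{ij}}+\frac1{g_{ij}},\qquad\text{where } g_{ij}=1+\sum_{l\ne i}v_{jl}. \tag{9}$$

Let $U$ be the component containing $j$ after the edge is deleted, and let $x=B_{jj}Be_i-B_{ji}Be_j$. Then $x_j=0$. At each vertex of $U\setminus\{j\}$, all neighbors lie in $U$, and $x$ satisfies (6) with $\omega=a$ and right side zero. So $x$ has neither a positive maximum nor a negative minimum on $U$, and it vanishes there. That is, $B_{li}=B_{ji}B_{lj}/B_{jj}$ for $l\in U$.

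Substituting this in row $j$ of the system (6) for $Be_i$ gives $g_{ij}B_{ji}=a_{ij}(B_{ii}-B_{ji})$. Hence $B_{ji}/B_{ii}=a_{ij}/(a_{ij}+g_{ij})$, and (9) follows.

*Step 2: the tree.* Fix an integer $k\ge54^{2/\varepsilon}$ and any $D\ge1$. The levels of the tree alternate between *hubs* and *relays*, and the root $o$ is the hub of generation $0$.

- Each hub $h$ of generation less than $D$ has $k$ child relays $m$, with $a_{hm}=k$.
- Each relay $m$ has one child $h^+$, a hub of the next generation, with $a_{mh^+}=1$.

Set $w_{ij}=\tilde\alpha a_{ij}$ and $s=e_o$. Then $n\le4k^D$. A Laplacian eigenvalue is at most twice the largest weighted degree, so $\rho\le\rho_\varepsilon:=2(k^2+1)$.

By (9), $v_{ij}\ge1/2$ on every edge. For consecutive vertices $h,m,h^+$ as above, this implies $g_{mh}\ge1+(k-1)/2\ge k/2$. Using (9) again,

$$v_{mh^+}\le1,\qquad v_{hm}\le1+v_{mh^+}\le2,\qquad v_{mh}\ge k/3 .$$

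*Step 3: opinions decay at a rate bounded independently of $k$.* Corollary 2.3 gives $z'\ge0$. Row $m$ of (3) then yields $v_{mh}(z_h'-z_m')\le2z_m'$, so $z_m'\ge\frac{k}{k+6}z_h'$. As $k\ge6$,

$$z_m'\ge z_h'/2\qquad\text{and}\qquad z_h'-z_m'\le 6z_h'/k .$$

The children of any hub $h$ therefore contribute at most $k\cdot2\cdot6z_h'/k=12z_h'$ to row $h$ of (3). At the root this gives $1\le13z_o'$. At a hub $h^+$ with parent $m$ it gives $v_{h^+m}(z_m'-z_{h^+}')\le13z_{h^+}'$. Since $v_{h^+m}\ge1/2$,

$$z_{h^+}'\ge z_m'/27\ge z_h'/54 .$$

*Step 4: the costs.* Each of the $k^D$ leaves has intrinsic opinion $0$ and public opinion at least $54^{-D}/13$. By (8),

$$C(z')/\alpha\ge\frac{(k/54^2)^D}{169}\ge\frac{(k^D)^{1-\varepsilon}}{169}\ge\frac{n^{1-\varepsilon}}{676}.$$

Also by (8),

$$C(z)/\alpha=2z^T(s-z)+\|s-z\|^2=\|s\|^2-\|z\|^2\le1 .$$

Finally $C(z)>0$, because zero cost on a connected graph would force $s$ to be constant. ∎

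**Proof of Theorem 3.2.** Put $u=z'-z$ and $K=C(z)/\alpha$. Applying $(p+q)^2\le2p^2+2q^2$ to each square in $C(z+u)$ gives

$$C(z')/\alpha\le2K+2\left(2u^T\mathcal Lu+\|u\|^2\right)\le2K+2(1+2\rho)\|u\|^2. \tag{10}$$

By (3) and $\mathcal Lz=s-z$, the vector $u$ solves (6) with $\omega=v$ and

$$f_i=\sum_j(a_{ij}-v_{ij})(z_i-z_j).$$

We have $0\le a_{ij}-v_{ij}\le a_{ij}$ and $\sum_ja_{ij}=\mathcal L_{ii}\le\rho$. Cauchy–Schwarz therefore gives $f_i^2\le\rho\sum_ja_{ij}(z_i-z_j)^2$. Hence

$$f_i^2\le\rho\,z^T\mathcal Lz\le\rho K/2\qquad\text{and}\qquad\|f\|^2\le2\rho\,z^T\mathcal Lz\le\rho K .$$

By (7), $\|u\|^2\le n\rho K/2$. Inserting this in (10) proves the first bound.

Now let $\rho\le1$. Since $u_i(u_i-u_j)\ge-u_j^2/4$,

$$u^Tf=\|u\|^2+\sum_{i,j}v_{ij}u_i(u_i-u_j)\ge\|u\|^2-\frac14\sum_{i,j}a_{ij}u_j^2\ge\frac34\|u\|^2 .$$

So $\|u\|^2\le\frac{16}9\|f\|^2\le2\rho K$, and (10) gives $\mathsf{PoM}\le2+4\rho(1+2\rho)$. For $\rho\le1$ this is at most $4+9\rho+6\rho^2+\rho^3=(\rho+4)(\rho+1)^2$, which implies (4) when $\tilde\alpha\le1$. ∎
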